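# On the Undecidability of Convergence for Monte Carlo UCB in Deterministic Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo UCB (MC-UCB) estimates action values by averaging episodic returns and selects actions with an upper confidence bound rule. Dong, Wang and Ross asked under what conditions this algorithm converges, and what its regret is on Optimal Policy Feed-Forward (OPFF) MDPs. We show that neither question has a computable answer. For every exploration constant, MC-UCB can simulate an arbitrary counter machine on a deterministic, acyclic, single-agent MDP with returns in $[0,1]$ and episodes of at most five steps. It is therefore undecidable whether the regret is logarithmic or linear, and no computable sublinear regret bound holds even on the instances with logarithmic regret. It is also undecidable whether the Q function converges to the optimal Q function, even when the only reward is a final win or loss. All of these MDPs are OPFF, so the convergence theorem previously stated for that class needs further hypotheses.

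## 1 Introduction

For tabular Q-learning, convergence does not depend on the fine structure of the environment. With suitable step sizes and enough exploration, it holds in every finite discounted MDP (Tsitsiklis, 1994). Monte Carlo (MC) algorithms replace backups with averages of complete returns, and they have no such guarantee. Their theory has therefore proceeded by looking for classes of environments on which they work.

MC-UCB is a natural algorithm of this kind. It runs the UCB1 bandit rule (Auer et al., 2002) at every state and feeds it the episodic returns. It needs no exploring starts. On an acyclic MDP it is the UCT search algorithm (Kocsis and Szepesvári, 2006), run on the fully expanded graph with statistics shared between transpositions.

Dong, Wang and Ross (2022) state that MC-UCB converges on all OPFF MDPs, and conjecture that it fails on some other MDPs. They propose two problems: to determine when it converges, and to find tight regret bounds in the OPFF case.

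The main contribution of this paper is to show that both problems contain the halting problem. From any counter machine we construct a deterministic MDP of horizon five. If the machine halts, MC-UCB has logarithmic regret. If it does not, MC-UCB never plays an optimal episode. The construction works for every exploration constant, including the textbook one, and starts from empty tables. The MDP has no cycles, chance moves or opponent, and backward induction solves it in linear time. All of the computation takes place in the learner's statistics.

A second contribution concerns convergence of the whole Q function. We show that this is undecidable even for one-player games that end in a win or a loss. The conjecture of Dong et al. thus holds, and it holds inside the OPFF class.

The proof uses the way UCB treats actions of equal value. It plays them in rotation, but a single bad return suspends an action for about $\sqrt{n/\ln n}$ episodes. Bad returns arrive at predictable times, because downstream states explore on a fixed schedule. When two actions share a downstream state, suspending one directs the next bad return to the other. This gives a switch, and the accumulated losses give unbounded memory.

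## 2 Preliminaries

We consider finite deterministic MDPs with an initial state $s_0$ and a terminal state. Each nonterminal state has its own ordered list of actions, and each action has a reward and a successor. An action is *terminating* if its successor is the terminal state. The *return* from a state is the undiscounted sum of the rewards from that state onward. The optimal value functions are $V^*$ and $Q^*$.

An MDP is OPFF if optimal policies never revisit a state (Wang et al., 2022). Let $\mathcal D$ be the class of deterministic acyclic MDPs with rational rewards, returns in $[0,1]$, and episodes of at most five steps. Every member of $\mathcal D$ is OPFF.

A *two-counter machine* has a finite control and two nonnegative integer counters, which it can increment, decrement and test for zero. We use one external result: it is undecidable whether such a machine halts when started with empty counters (Minsky, 1967).

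### 2.1 Monte Carlo with Upper Confidence Bounds

Let $N(s)$ count the visits to $s$, let $N(s,a)$ count the uses of $a$ at $s$, and let $Q(s,a)$ be the average return of those uses. Every episode starts at $s_0$. In state $s$, MC-UCB takes the action with the largest *index*
$$Q(s,a)+\sqrt{\frac{C\ln N(s)}{N(s,a)}}.$$
The second term is the *bonus*. Untried actions have infinite index, and ties go to the first action in the list. The statistics are updated after each episode.

On $\mathcal D$, first-visit and every-visit updates agree, and loop detection is never triggered. Both versions of the algorithm in Dong et al. (2022) therefore reduce to this rule.

We write $Q_n$ for the table after $n$ episodes and $V_n(s)$ for the average return observed from $s$ by then. The regret is $\mathrm{Reg}_n=n\,(V^*(s_0)-V_n(s_0))$.

## 3 Related Work

The closest work is Dong et al. (2022), which adapts the backward induction that Wang et al. (2022) used for MC with exploring starts. Our results contradict its Theorem 1, and we identify the gap at the end of Section 4. For exploring starts and optimistic policy iteration, recent counterexamples are due to Oliviers and Vinnicombe (2026) and Chen (2026). These exhibit particular failures. They leave open whether the convergent instances can be characterized.

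On trees, UCT can have regret as large as a tower of exponentials in the depth (Coquelin and Munos, 2007; Orseau and Munos, 2024). We show that once transpositions are merged, no computable bound holds at depth five. Ways of handling transpositions are compared by Childs et al. (2008) and Saffidine et al. (2012). Tran et al. (2026) prove convergence for a graph search that uses polynomial bonuses and backs up the value estimates of children instead of sampled returns.

Andrade et al. (2022) prove that continuous-time replicator dynamics in matrix games is Turing complete. Their proof embeds a polynomial vector field in a game, and does not apply to our discrete single-agent setting. Encoding counter machines to prove that a stability question is undecidable is an established method, and our use of accumulated losses was suggested by the use of queue lengths in Gamarnik (2002). The tendency of UCB to balance equal arms is analyzed by Kalvit and Zeevi (2021). We use the small deviations from that balance.

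## 4 Undecidability of Convergence for OPFF MDPs

Fix any $C>0$.

**Theorem 1 (Logarithmic or linear regret).** *From a two-counter machine $A$ one can compute an MDP in $\mathcal D$ with $V^*(s_0)=1$ on which MC-UCB behaves as follows.*

1. *If $A$ does not halt, every episode has return at most $2/3$.*
2. *If $A$ halts after $\tau$ steps, then $\mathrm{Reg}_n=O(\ln n)$, but each of the first $e^{\tau/(9C)}$ episodes has return at most $2/3$.*

**Theorem 2 (Convergence of the Q function).** *From $A$ one can compute an MDP in $\mathcal D$, with reward $0$ or $1$ on terminating actions and $0$ elsewhere, on which MC-UCB behaves as follows.*

1. *If $A$ does not halt, some pair has $Q^*(s,a)=1$ and $Q_n(s,a)=0$ for all large $n$.*
2. *If $A$ halts, then $Q_n\to Q^*$ and $V_n\to V^*$ at all states and actions.*

**Corollary 1.** *On $\mathcal D$, it is undecidable whether $V_n(s_0)\to V^*(s_0)$, and it is undecidable whether $Q_n\to Q^*$. Moreover, let $b(\mathcal M,n)$ be a computable integer-valued function that is $o(n)$ for each $\mathcal M\in\mathcal D$. Then the bound $\mathrm{Reg}_n\le b(\mathcal M,n)$ fails for some $n$ on some $\mathcal M\in\mathcal D$ with logarithmic regret.*

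*Proof.* The first two claims follow directly from the theorems. Suppose the bound always held. Given $A$, build the MDP of Theorem 1 and find $n$ with $b(\mathcal M,n)<n/3$. If $A$ halts, it must do so within $9C\ln n$ steps. This decides halting. ∎

### 4.1 The MDP

We give one construction with a parameter $w$. The value $w=2$ gives Theorem 1, and $w=1$ gives Theorem 2.

We work with integer rewards and the bonus $\sqrt{\ln N(s)/(\lambda N(s,a))}$, and convert at the end.

- For $w=1$, take $\lambda=1/C$ and add $1$ to every terminating reward.
- For $w=2$, take $\lambda=1/(9C)$, add $2$ to every terminating reward, and divide all rewards by $3$.

These conversions preserve every choice made by the algorithm.

Let $m$ be a large integer, $M=m^{1000}$, and $K=4\lceil\log_2M\rceil^2$. In the proofs, $O(\cdot)$ suppresses factors polynomial in $\ln m$, and $o(1)$ refers to $m\to\infty$. Both are uniform over the run. We write $x\approx y$ for $x=y+o(1)$, and $x\lesssim y$ for $x\le y+o(1)$. All implied constants and rates are computable from $A$ and rational bounds on $C$. Hence a sufficiently large $m$ is computable too.

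The initial state has one action leading to each of $H$ states, called *threads*. Below the threads are *clocks*, grouped into *phases* $1,\dots,J$ of at most eight clocks each. Section 4.3 specifies the threads and phases, with $H$ and $J$ polynomial in $\ln m$.

Each clock $c$ has a *weight* $\alpha_c$, a probability vector on the threads whose entries are multiples of $1/14$. Each thread has $p=112Jm$ actions. If $c$ is in phase $j$, then $14(m-j)\alpha_c(g)$ actions of thread $g$ lead to $c$. The remaining thread actions terminate. All actions so far have reward $0$. Put $\varphi_j=14(m-j)/p$.

An *ordinary clock* has $M$ actions of reward $0$ followed by one of reward $-1$, all terminating. All clocks are ordinary except those of one phase, the *probe phase*, which has three:

- The clock $z$ has $w^2M$ actions of reward $0$ followed by three of reward $-w$, all terminating.
- For $i=1,2$, the *prober* $u_i$ is like an ordinary clock, except that its last action has reward $0$ and leads to a state $y_i$.

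An action of $y_i$ is either a *probe*, which has reward $w-1$ and leads to $z$, or an *exit*, which has reward $-1$ and terminates.

- If $w=1$, then $y_i$ has a single action, a probe. We call every integer $k\ge0$ *probing*.
- If $w=2$, we call $k$ *probing* when $4\mid k$ and $(k\bmod 8K)\ge4K$. The state $y_i$ has actions $0,\dots,8K-1$, and those with probing numbers are the probes.

A clock *rings* when it takes its last action, or one of its last three in the case of $z$. A probe is a *hit* if $z$ rings in that episode, and a *miss* otherwise. Hits and exits return $-1$, while a miss returns $w-1=V^*(s_0)$.

Until it has a miss, a prober therefore behaves exactly like an ordinary clock, and $y_i$ plays its actions in rotation. Numbering rings from $0$, its ring $k$ uses a probe exactly when $k$ is probing. We will arrange that **a miss occurs if and only if $A$ halts**.

### 4.2 The Timing of Exploration

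Lemmas 1–4 are proved in the appendices. Let $t_k$ be the number of visits to an ordinary clock before its ring $k$.

**Lemma 1 (Clocks).**

(a) *We have $t_0=M$, $t_k>e^{\lambda k}$ and $t_{k+1}\ge(1+m^{-1/2})t_k$. For $k\ge K$, we have $\ln t_k=(1+o(1))\lambda k$.*

(b) *The clock $z$ rings in bursts of three consecutive visits, one burst for each multiple $k$ of $w^2$. Burst $k$ starts after $t_k+O(k+(w-1)M)$ visits.*

**Lemma 2 (Balance).** *Let $n\ge M$.*

(a) *Of the first $n$ episodes, $O(\ln n)$ have negative return. Each exit is used at most $1+4\ln n/\lambda$ times in them.*

(b) *Suppose that $w=1$ or that no miss has occurred. After $n$ episodes, each action of $s_0$ has count $n/H+O(n^{0.55})$, and each thread action has count $n/(Hp)+O(n^{0.55})$.*

Before the first miss, a clock in phase $j$ thus has $\varphi_jn/H+O(n^{0.56})$ visits. Its ring $k$ occurs within $O(\nu^{0.56})$ episodes of
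$$\nu=\nu_{k,j}=Ht_k/\varphi_j.$$
The episodes within $\nu^{0.6}$ of $\nu$ form the *window* of phase $j$ in *round* $k$. By Lemma 1, successive centers have ratio at least $1+1/m$. The windows are therefore disjoint, and each round passes through phases $1,\dots,J$ in order.

The weight of $z$ will be concentrated on one thread $f$. Burst $k$ also lies in its window, except possibly when $w=2$ and $k<K$. These early bursts occur only in episodes through $f$, and they end before the first probing round.

The *loss* of an episode is the negative of its return. Let $D_g$ be the total loss of the episodes through thread $g$. We say that $g$ *receives a ring* when the clock to which it leads rings. Before the first miss, this adds $w$ to $D_g$ if the clock is $z$, and $1$ otherwise.

Relative to a number $B$, called the *base*, the *value* of $g$ is $D_g-B$. The *due time* of a clock is
$$\mu_c=\sum_g\alpha_c(g)(D_g-B),$$
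evaluated at the start of its window.

Within a window we will assign a nondecreasing *virtual time* $\theta$ to the episodes. A ring of loss $d$ received at virtual time $\theta'$ puts the thread to *sleep* on $[\theta',\theta'+d]$. Let $Z_g(\theta)$ be the sum of the lengths of the parts of $g$'s sleep intervals that lie before $\theta$. The *progress* of a clock is
$$\Phi_c(\theta)=\theta-\sum_g\alpha_c(g)Z_g(\theta).$$

**Lemma 3 (Virtual time).** *Fix a base and a window of round $k$. Disregard $f$ and the clocks it feeds, unless this is the probe phase of a probing round. There are a virtual time and numbers $\sigma\ge\nu^{0.49}$ and $0\le\eta=o(1)$ such that the following hold after the first quarter of the window, up to the start of the first episode with a miss.*

(a) *If a thread receives a ring of loss $d$ at time $\theta'$ and a later ring at time $\theta''$, then $\theta''\gtrsim\theta'+d$.*

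(b) *At the start of an episode with virtual time $\theta$, each clock $c$ of the phase satisfies*
$$\frac{N(c)-t_k}{\sigma}\approx\Phi_c(\theta)-(1-\eta)\mu_c.$$

By (a), progress is nondecreasing up to $o(1)$. By (b) and Lemma 1,
$$\Phi_c(\theta)\approx(1-\eta)\mu_c\quad\text{whenever $c$ rings.}\tag{1}$$
These rules suffice to build a switch. We write weights as formal combinations of threads.

**Lemma 4 (Switch).** *Let $\alpha,\beta$ be weights with disjoint supports not containing $f$. Let $g\in\operatorname{supp}\alpha$ and $h\in\operatorname{supp}\beta$. Consider a window before the first miss whose phase consists of the following ordinary clocks:*

- *$|\operatorname{supp}\alpha|$ clocks of weight $\alpha$, due at $-2/7$;*
- *$|\operatorname{supp}\beta|$ clocks of weight $\beta$, due at $\mu$, where $\mu=1/7$ or $\mu\ge3/7$;*
- *one clock $x$ of weight $(g+h)/2$, due at $0$.*

*Then every thread in the two supports receives exactly one ring from its own group. The ring of $x$ goes to $g$ if $\mu=1/7$, and to $h$ if $\mu\ge3/7$.*

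### 4.3 Simulating a Counter Machine

**Loop programs.** A loop program is a finite list of instructions, executed repeatedly on integer registers that start at $0$. The instructions are
$$R\leftarrow R+1,\qquad R\leftarrow R-1,\qquad\text{if }T=0\text{ then }R\leftarrow R+1.$$
A register must be nonnegative when tested, and $T=R$ is allowed.

Taking $T=R$ and then decrementing gives subtraction truncated at zero. So a register known to lie in $\{0,1,2\}$ can be cleared. With cleared registers we can compute $\mathbb I\{T=0\}$, add two such indicators, and test the sum. This gives NOT and AND. One pass can therefore evaluate any Boolean circuit in the zero tests, and update counters and a finite control accordingly. The program length is polynomial in the number of control states.

**The program.** Define
$$d_k=\begin{cases}w&\text{if $k$ is probing,}\\3w&\text{if $w^2\mid k$ and $k$ is not probing,}\\0&\text{otherwise,}\end{cases}\qquad\Lambda_k=\sum_{i<k}(d_i-1).$$
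The number $d_k$ will be the loss that $f$ receives from burst $k$. If $w=1$, then $\Lambda_k=0$. If $w=2$, the $d_k$ sum to $6K+2K$ over a period of length $8K$. In both cases $\Lambda_k$ has period $8K$ and size $O(K)$.

We choose a loop program that has simulated $k$ steps of $A$ at the end of pass $k$, counting passes from $0$. Its control also stores $k\bmod8K$ and $\min(k,K^2)$. It maintains an untested register $F$ such that, at the end of pass $k$,
$$F=\begin{cases}\Lambda_k+4&\text{if $k\ge K^2$ and $A$ has halted within $k$ steps,}\\ \Lambda_k&\text{otherwise.}\end{cases}\tag{2}$$
The length of this program is polynomial in $K$.

**Registers.** The threads are $f$, two spare threads $e,e'$, and four threads $R_1^\pm,R_2^\pm$ for each register $R$. Between instructions we maintain a base relative to which $R_i^\pm$ has value $\pm R$, and $e,e'$ have value $0$. This holds initially.

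A phase with a single clock, whose weight is concentrated on $g$, adds $1$ to $D_g$. By using such phases and raising the base, we can add any fixed integer vector to the values. We call this a *shift*. Shifts implement the two unconditional instructions.

**The conditional increment.** This takes two switches. Put $\delta=\mathbb I\{T=0\}$.

First shift $e$ to $-2$ and $e'$ to $1$. Use a switch with $g=R_1^+$, $h=R_1^-$ and
$$\alpha=\tfrac17(3R_1^++3R_2^-+e),\qquad\beta=\tfrac17(2R_1^-+2R_2^++2T_2^++e').$$
The due times of $\alpha,\beta,x$ are $-2/7$, $(2T+1)/7$ and $0$, also when $T=R$. By Lemma 4, the ring of $x$ goes to $R_1^+$ if $\delta=1$, and to $R_1^-$ otherwise. Now use a shift to cancel the initial shift and the rings of the two groups, and to subtract $1$ from $R_1^-$. The threads $R_1^\pm$ have values $\pm(R+\delta)$, and all other values are restored.

Next shift $e$ to $1$ and $e'$ to $-2$. Use a switch whose clock $x$ has weight $(R_2^++R_2^-)/2$ and whose groups have weights
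$$\tfrac17(3R_2^++3R_1^-+e),\qquad\tfrac17(3R_2^-+3R_1^++e').$$
The groups are due at $(1-3\delta)/7$ and $(3\delta-2)/7$. If $\delta=1$, Lemma 4 applies with $g=R_2^+$ and $\mu=1/7$. If $\delta=0$, it applies with the groups exchanged, $g=R_2^-$ and $\mu=1/7$. After the corresponding correcting shift, $R_2^\pm$ also have values $\pm(R+\delta)$.

**The probe phase.** After the phases for one pass, we shift $F_1^+$ by $1$ and place the probe phase. The clock $z$ has weight $f$, and both probers have weight $(F_1^++F_2^+)/2$. A final shift adds $-2,-1,-1$ to $F_1^+,F_2^+,f$, respectively.

Each shift uses $O(H)$ phases, so $H$ and $J$ are polynomial in $\ln m$, as required.

**Lemma 5 (Simulation).** *Until the first miss, round $k$ executes pass $k$. The first miss occurs in the first probing round with $F=\Lambda_k+4$, after that round's burst has ended. If there is no such round, there is no miss.*

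*Proof.* We use induction on $k$. Suppose that in every earlier round $i$, the threads $F_1^+$ and $F_2^+$ each received one prober ring and $f$ lost $d_i$ to $z$. We assign the early bursts to their own rounds for this count. The final shifts then restored the register encoding, so round $k$ executes pass $k$.

Consider its probe phase, and raise the base by $\Lambda_k$ for this argument. By (2), the probers are due at $\mu=1/2$ or $\mu=9/2$. If $k$ is probing, $z$ is due at $0$.

By (1), the first prober rings at time $\approx\mu$. Suppose this is not a miss. One of the two threads stays awake until the second prober rings, so progress grows at rate at least $1/2$ until then. The second ring is therefore also at time $\approx\mu$. By Lemma 3(a), it goes to the other thread. This completes the step when $k$ is not probing, since any rings of $z$ then go to $f$.

Now let $k$ be probing. Let $r$ be the number of rings of burst $k$ that precede the first probe. They go to $f$. By (1) and Lemma 3(a), the $i$th occurs at time $\approx(i-1)w$. If $r<3$, the burst is unfinished, so Lemmas 1(b) and 3(b) give $\Phi_z\lesssim0$ at the first probe. Hence $\mu\lesssim rw$ whenever $r<3$.

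If $\mu=1/2$, these facts force $r=1$. The next two visits to $z$ are then rings. Neither can come from $f$ before time $w-o(1)$. Thus both probes hit, and $f$ loses $w=d_k$.

If $\mu=9/2$, they force $r=3$, and the first probe misses. ∎

### 4.4 Proofs of the Theorems

Suppose $A$ does not halt. By Lemma 5 there is no miss. For $w=2$, every return is then at most $0$, while $V^*(s_0)=1$. For $w=1$, the last action of each prober always returns $-1$, while its optimal value is $0$. After converting the rewards, this proves part 1 of both theorems.

Suppose now that $A$ halts after $\tau$ steps. The first miss occurs in some episode $n_1$ of a round $k\ge\max(\tau,K^2)$. In particular $n_1>e^{\lambda\tau}$ and $M\le n_1^{0.05}$. By Lemmas 1 and 5, $z$ does not ring in the next $n_1^{0.995}$ episodes. It remains to show that this miss leads to convergence.

*Proof of Theorem 1, part 2.* Call an episode of return $1$ a *success*. Episode $n_1$ is the first success, which gives the stated delay. Let $s_0,g,u,y,z$ be its path.

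*Step 1: a long run of successes.* Fix $s\in\{s_0,g,u,y\}$. Let $a$ be the action taken there in episode $n_1$, and let $N_0$ and $I_0$ be its count and index just before that episode.

We have $I_0\le1/2$. At $s_0$ and $g$ this follows from Lemma 2. At $u$, Lemma 1 gives $I_0=-1+\sqrt{\ln t_k/(\lambda k)}=o(1)$. At $y$, all averages are $-1$ and all counts are at least $\lfloor k/(8K)\rfloor\ge\sqrt k/16$.

Suppose $a$ has been taken at $j\ge1$ consecutive visits starting with episode $n_1$, with average return at least $0.9$. Its bonus is at least $N_0/(N_0+j)$ times its old bonus. Its index is therefore at least
$$I_0+\frac{0.4\,j}{N_0+j}\ \ge\ I_0+0.2\min(1,j/N_0).$$
Every other action had index at most $I_0$, and its bonus has grown by a factor of at most $1+j/N_0$. As long as those bonuses are $o(1)$, those indices are at most $I_0+o(1)\min(1,j/N_0)$. Then $a$ is chosen again.

The competing bonuses are $o(1)$ at $y$ for $j\le k^3$, and at $s_0,g,u$ for $j\le\lceil n_1^{0.9}\rceil$. So the first $k^3$ episodes from $n_1$ are successes. By Lemma 2(a), the exits of $y$ are used at most $72Kk<0.01k^3$ times before episode $2n_1$. Every other visit to $y$ is a success while $z$ is silent.

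By induction on $j$, the average return stays above $0.9$, and the path through $s_0,g,u,y$ is repeated, until episode $n_2=n_1+\lceil n_1^{0.9}\rceil$.

*Step 2: the advantage persists.* Let $G(n)$ be the total return of the first $n$ episodes. By Step 1 and Lemma 2(a), $G(n_2)\ge0.8\,n_2^{0.9}$. We show by induction that $G(n)\ge n^{0.9}/2$ for all $n\ge n_2$.

Assume this up to $n$, and put $\epsilon=n^{-0.1}/2$. Suppose episode $n+1$ uses only actions of count at least $n^{0.3}$. Their bonuses are below $\epsilon/10$. Some action at $s_0$ has average at least $\epsilon$, so the chosen one has average at least $0.9\epsilon$. This is also the average return at the chosen thread. The chosen thread action therefore has average at least $0.8\epsilon$.

That action must lead to a prober through which at least $0.4\,n^{0.2}$ successes have passed. The prober's last action has returns $\pm1$, of which $O(\ln n)$ are negative. Its average is thus at least $1/2$, and it is the action chosen. So the episode has nonzero return.

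Consequently, each episode of return $0$ between $n_2$ and $n+1$ uses an action of count below $n^{0.3}$. There are $O(M)$ state-action pairs, so there are $O(n^{0.4})$ such episodes. Together with Lemma 2(a), this gives
$$G(n+1)\ge G(n_2)+(n+1-n_2)-O(n^{0.4}).$$
This closes the induction and shows that $G(n)/n\to1$.

*Step 3: logarithmic regret.* For large $n$, repeat Step 2 with $\epsilon=1/2$ and the count threshold $c\ln n$, where $c$ is a sufficiently large constant depending on the MDP. Only $O(\ln n)$ episodes have return $0$. With Lemma 2(a), this gives $\mathrm{Reg}_n=O(\ln n)$. ∎

*Proof of Theorem 2, part 2.* Here $w=1$, so Lemma 2(b) holds forever. The other prober makes its ring $k$ within $O(n_1^{0.56})$ episodes of $n_1$, so it also misses.

Fix a prober $u$. Let $N$ and $D$ be the count and total loss of its last action, and let $\ell=\ln N(u)/\lambda$. We claim that from its miss onward,
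$$D\le\Big(1-\frac1{2k+2}\Big)\sqrt{\ell N}.\tag{3}$$
Until the next burst we have $D=k$, $N\ge k+1$ and $\ell>k$, so (3) holds.

Under (3), the last action has index at least $\sqrt{\ell/N}/(2k+2)$. Another action of $u$ can then be chosen only if its count is at most $4(k+1)^2N$. So, as long as (3) has held,
$$N(u)\le t_k+N+M\big(4(k+1)^2N+1\big).\tag{4}$$
From the next burst onward, Lemma 2(b) gives $N(u)-t_k\ge n^{0.99}$ after $n$ episodes. Then (4) gives $N\ge\sqrt n$. Since $D=O(\ln n)$, inequality (3) holds again. By induction, (3) and (4) hold forever, and $N$ grows linearly in $n$.

Thus every state is visited, and every nonterminating action is used, at a linear rate. All of them have optimal value $0$, and the total loss is $O(\ln n)$. Their averages therefore converge to their optimal values. Every terminating action is eventually tried, and its estimate is exact from then on. ∎

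The construction also locates the gap in the induction of Dong et al. (2022). Their hypothesis says that the average of *all* returns from a state converges. They apply it to the subsequence of returns that follow *one particular parent action*. When $A$ does not halt, the average return from $z$ converges to $V^*(z)$, yet every visit that arrives by a probe receives the worst return.

## 5 Conclusion

No decidable condition characterizes the MDPs on which MC-UCB converges, and no computable sublinear regret bound covers those on which its regret is logarithmic. Both statements hold for deterministic single-agent problems of horizon five, with bounded returns and any exploration constant.

The construction is a worst-case one. It uses exact ties, a fixed tie-breaking order and very large action sets, so it does not show that such behavior is common in practice. We have not determined whether undecidability persists under random tie-breaking, or with two actions per state and a longer horizon. Any convergence theorem for MC-UCB with shared states must, however, rule out the synchronized exploration used here. Acyclicity alone does not do so.

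## References

- G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.
- Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
- B. E. Childs, J. H. Brodeur and L. Kocsis. Transpositions and move groups in Monte Carlo tree search. *IEEE CIG*, 2008.
- P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. *UAI*, 2007.
- Z. Dong, C. Wang and K. Ross. On the convergence of Monte Carlo UCB for random-length episodic MDPs. arXiv:2209.02864, 2022.
- D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27, 2002.
- A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126, 2021.
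- L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.
- L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
- A. Saffidine, T. Cazenave and J. Méhat. UCD: Upper confidence bound for rooted directed acyclic graphs. *Knowledge-Based Systems*, 34, 2012.
- T. Tran, V. B. Mai, H. Ta and T. Dam. Graph-based stochastic Power-UCT: Monte-Carlo graph search with power mean estimation. arXiv:2609.19956, 2026.
- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.
- C. Wang, S. Yuan, K. Shao and K. Ross. On the convergence of the Monte Carlo exploring starts algorithm for reinforcement learning. *ICLR*, 2022.

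## A Proof of Lemma 1

**(a)** The zero-reward actions are played in rotation, and $t_0=M$. After $n$ visits that include $k\ge1$ rings, the next visit is a ring exactly when
$$\frac1{\sqrt k}>\frac1{\sqrt r}+\sqrt{\frac\lambda{\ln n}},\qquad r=r_k(n)=\Big\lfloor\frac{n-k}M\Big\rfloor.\tag{5}$$
This requires $r\ge k+1$ and $n>e^{\lambda k}$. In particular, $t_1\ge2M$.

Put $\epsilon=m^{-1/2}$, and suppose $k\ge1$ is least with $t_{k+1}<(1+\epsilon)t_k$. Then (5) fails at $n=t_k-1$, where $r\ge k$. It holds for $k+1$ at $n=t_{k+1}$, with a count $r'$ satisfying $k+1\le r'-1\le(1+O(\epsilon))r$. Subtracting the two inequalities gives
$$\gamma(k):=\frac1{\sqrt k}-\frac1{\sqrt{k+1}}<\frac1{\sqrt r}-\frac1{\sqrt{r'}}+O(\epsilon k^{-3/2}).$$

If $k\ge K$, then $t_k>e^{\lambda k}$ gives $r\ge k^4$. The right side is then $o(k^{-3/2})$, a contradiction.

If $k<K$, the right side is at most $\gamma(r'-1)+O(\epsilon)\le\gamma(k+1)+O(\epsilon)$. But $\gamma(k)-\gamma(k+1)\ge\frac34(K+2)^{-5/2}$, which is again a contradiction for large $m$.

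Finally, let $k\ge K$. The failure of (5) at $t_k-1$, with $r\ge k^4$, gives $\ln t_k\le(1+o(1))\lambda k$.

**(b)** Burst $0$ starts after $w^2M$ visits. Suppose each negative action has been used $j\ge1$ times in $n$ visits, and put $k=w^2j$. The condition for a ring is (5) with $r$ replaced by
$$\tilde r=w^2\Big\lfloor\frac{n-3j}{w^2M}\Big\rfloor.$$
Once one negative action is chosen, the condition remains true for the other two. They follow immediately.

If $w=1$, then $\tilde r=r_k(n-2k)$. The condition fails for $n<t_k$ and holds for $n\ge t_k+2k$.

If $w=2$, then $r_k(n+j)-3\le\tilde r\le r_k(n+j)$. The condition fails for $n<t_k-j$ and holds for $n\ge t_k+3M$.

The claim follows by induction on $j$. ∎

## B Proof of Lemma 2

**(a)** Put $L=\ln n/\lambda$. By Lemma 1, an ordinary clock rings at most $L+1$ times. A negative action of $z$ needs a bonus above $1$ to be chosen, so each is also used at most $L+1$ times. Every other negative episode uses an exit.

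Suppose the last action of $u_i$ is chosen when its count exceeds $4L$. Its index is positive and its bonus is below $1/2$, so its average exceeds $-1/2$. Some action of $y_i$ then has average above $-1/2$. An exit can be chosen only with a bonus above $1/2$, hence with count below $4L$.

If instead the last action of $u_i$ has count at most $4L$, then so does every exit of $y_i$. In either case an exit is chosen only when its count is at most $4L$. This proves (a).

**(b)** All returns are nonpositive. Consider an action $a$ at a state $s$ that is either $s_0$ or a thread. Let $N_a$ be its count, $D_a$ its total loss, and $\ell=\ln N(s)/\lambda$. If $D_a\le\frac12\sqrt{\ell N_a}$ and $\ell\ge1$, its index equals $\sqrt{\ell/E_a}$, where
$$E_a=N_a\Big(1-\frac{D_a}{\sqrt{\ell N_a}}\Big)^{-2}=N_a+2D_a\sqrt{N_a/\ell}+O(D_a^2).\tag{6}$$
When this holds for all actions of $s$, the algorithm minimizes $E_a$.

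We show by induction that, within each such state, the counts differ by at most $n^{0.55}$. The first $M$ episodes have return $0$, so the counts differ by at most $1$ until then.

For $n\ge M$, the inductive hypothesis makes all these counts at least $n/(2Hp)$, while $D_a=O(\ln n)$. So (6) applies and gives $E_a=N_a+O(n^{0.52})$. The chosen action has count within $O(n^{0.52})$ of the least count, which preserves the hypothesis. Both estimates follow. ∎

## C Proof of Lemma 3

Let $\varphi=\varphi_j$ for the phase in question, and set
$$\kappa=2\sqrt{\frac{\lambda\nu}{H\ln\nu}},\qquad\kappa'=2\sqrt{\frac{\lambda\nu}{Hp\ln(\nu/H)}},\qquad\eta=\frac{\kappa'}\kappa=O(m^{-1/2}),\qquad\sigma=\varphi\kappa.$$
Define the *key* of an action as $N_a+\kappa D_a$ at $s_0$, and as $N_a+\kappa'D_a$ at a thread.

Throughout the window, Lemma 2 puts the counts within a factor $1+O(\nu^{-0.4})$ of $\nu/H$ and $\nu/(Hp)$, respectively. By (6), each of these states chooses an action whose key is within $O(\nu^{0.2})$ of its least key. Keys never decrease.

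By Lemma 2(b), every action of these states is used in the first quarter of the window. The threads under consideration receive no ring during that quarter. From then on:

$(*)$ An action's key exceeds the least key of its state by at most $O(\nu^{0.2})$, plus $\kappa$ (at a thread, $\kappa'$) times the loss on its latest use.

**Thread counts.** Let $v$ be the least key at $s_0$ divided by $\kappa$. For now, measure sleep in terms of $v$. Let $D_g^0$ be the loss of $g$ at the start of the window.

Suppose $g$ has so far received rings of losses $l_1,\dots,l_r$ at times $v_1,\dots,v_r$. Just before the $i$th of them,
$$N(g)/\kappa+D_g^0+l_1+\dots+l_{i-1}\approx v_i.\tag{7}$$
Since $N(g)$ is nondecreasing, $v_{i+1}\gtrsim v_i+l_i$. This is (a).

We claim that
$$N(g)/\kappa\approx v-D_g^0-Z_g(v).\tag{8}$$
If the latest use of $g$ had no loss, $(*)$ gives $N(g)/\kappa+D_g^0+\sum_i l_i\approx v$. By (7), all sleep intervals have then ended up to $o(1)$, and (8) follows.

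Otherwise $g$ has not been used since its last ring. Its key is at least the least key, so $v_r\le v\lesssim v_r+l_r$. Hence $Z_g(v)\approx l_1+\dots+l_{r-1}+v-v_r$, and (8) follows from (7).

**Clock counts.** The $p$ keys of thread $g$ sum to $N(g)+\kappa'D_g^0+O(\kappa')$. By $(*)$, all but $O(1)$ of them lie within $O(\nu^{0.2})$ of the least key, and the others lie within $O(\kappa')$ of it.

A fraction $\varphi\alpha_c(g)$ of these actions lead to $c$. Their keys therefore sum to
$$\varphi\alpha_c(g)\big(N(g)+\kappa'D_g^0\big)+O(p\nu^{0.2}+\kappa').$$
The error term is $o(\sigma)$.

Now sum over $g$. The counts of the thread actions leading to $c$ total $N(c)$, apart from $O(k+1)$ probes when $c=z$. Their losses total $k+O(K)$. For $c\ne z$, this holds because $c$ rang $k$ times before the window. For $c=z$, all earlier probes were hits in their own windows, so the loss before the window is $k+\Lambda_k$.

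Since $K\kappa'=o(\sigma)$, substituting (8) gives
$$\frac{N(c)+\kappa'k}{\sigma}\approx v-\sum_g\alpha_c(g)Z_g(v)-(1-\eta)\sum_g\alpha_c(g)D_g^0.$$
Part (b) follows on setting $\theta=v-(1-\eta)B-(t_k+\kappa'k)/\sigma$. ∎

## D Proof of Lemma 4

Let $\theta_x$ be the time at which $x$ rings. Since $\Phi_c(\theta)\le\theta$, equation (1) shows that no clock rings before $(1-\eta)\mu_c-o(1)$. In particular, $\theta_x\gtrsim0$.

**One group.** Let $\theta_0$ and $\theta_1$ be the times of the first and last rings of a group. By (1), its progress changes by $o(1)$ between them. Every thread in its support is therefore asleep for all but $o(1)$ of $[\theta_0,\theta_1]$. This has two consequences.

(i) *If $|\theta_x-\theta_0|\ge1/8$, each thread in the support receives exactly one ring of the group.* Otherwise one thread receives two, so $\theta_1\gtrsim\theta_0+1$, and another receives none. The latter can sleep only because of $x$, and only for one unit of time. This forces $\theta_x\approx\theta_0$, a contradiction.

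(ii) *If the group is due at $\mu'\in\{-2/7,1/7\}$ and $\theta_x\gtrsim\mu'+1/7$, each thread in the support receives its one ring at time $\approx\mu'$.* None of these threads sleeps before $\min(\theta_0,\theta_x)$, so (1) gives $\theta_0\approx\mu'$. Then (i) applies. Each thread is awake from $\theta_0$ until its own ring or $\theta_x$, whichever comes first. This interval has length $o(1)$, so the ring occurs at time $\approx\theta_0$.

**The shared clock.** By (ii), $g$ sleeps on $[-2/7,5/7]$, up to $o(1)$. For $\theta\le\theta_x$ in this interval,
$$2\Phi_x(\theta)\approx\theta-2/7-Z_h(\theta).$$
Hence $\theta_x\gtrsim2/7$.

Suppose $\mu\ge3/7$. No clock of weight $\beta$ rings before $3/7-o(1)$, so $\theta_x\approx2/7$. At that time $g$ is asleep, and Lemma 3(a) shows that $h$ receives the ring. Statement (i) applies to the group of weight $\beta$.

Suppose $\mu=1/7$. By (ii), $h$ sleeps on $[1/7,8/7]$, up to $o(1)$. Until $x$ rings,
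$$2\Phi_x(\theta)\approx\begin{cases}-1/7,&1/7\le\theta\le5/7,\\ \theta-6/7,&5/7\le\theta\le8/7.\end{cases}$$
So $\theta_x\approx6/7$. At that time $h$ is asleep, and $g$ receives the ring. ∎
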